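# A Telescoping Proof of the Error Bound for Anytime Marginal MAP Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a simpler proof of the error bound of Mauá & de Campos (2012) for marginal MAP inference. We turn the upper bound into the lower bound one node at a time, so that each step involves a single clustering error. The same device bounds the distance to the optimum and yields convergence.

## 1. Introduction

Marginal maximum a posteriori (MAP) inference asks for the most probable values of some variables of a graphical model after the others are summed out. The problem is NP-hard to approximate even for bounded treewidth (Park & Darwiche, 2004). It has a fully polynomial-time approximation scheme if the number of states per variable is bounded as well (de Campos, 2011).

Mauá & de Campos (2012) gave an anytime algorithm that sends sets of factors along a clique tree and keeps them small by clustering. It returns two numbers, $Z_l$ and $Z_u$. Their main result (Theorem 4 there) says that $Z_u$ is at most $Z_l$ times the product of the clustering errors.

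The simplest proof known to us is the original one. It shows by induction that every retained factor is within an accumulated error of its upper bound, this error being a product over a subtree. The inductive step first merges the accumulated errors of the children. It then combines them with the new error by means of a second, auxiliary upper bound on each cluster. Mauá et al. (2012) use a similar induction for influence diagrams. Wexler & Meek (2008) also pass from local to global errors, for a different kind of approximation.

In this paper, we dispense with the accumulated errors, the invariant that carries them and the auxiliary bound. We examine a node only after the errors below it have been switched off, at which point the estimate needed there is the definition of the clustering error. The original proof is already short, and what we gain is that no step has to combine two errors. The same device also replaces the separate inductions by which Mauá & de Campos justify discarding dominated and non-extreme factors.

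Both ingredients are classical. Changing one component at a time is the replacement method of Lindeberg (1922), known in cryptography as the hybrid argument (Goldwasser & Micali, 1984). That monotone homogeneous maps do not enlarge ratios is the multiplicative form of an observation of Crandall & Tartar (1980). Our contribution is their application to this bound.

## 2. Notation

We write $[m]=\{1,\dots,m\}$. Let $\mathbf X=(X_1,\dots,X_n)$ be variables with finitely many states, and let $\mathbf X_{\mathcal I}=(X_i)_{i\in\mathcal I}$. A *factor* is a nonnegative function of some of these variables. Products, maxima and inequalities of factors are pointwise, and an empty product equals one.

In a rooted tree, $pa(i)$ is the parent of node $i$ and $ch(i)$ is the set of its children. We number the nodes $1,\dots,m$ so that children precede their parents. The root is thus $m$.

## 3. Graphical Models and Clique Trees

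Given finite nonempty sets of factors $\mathcal K_1,\dots,\mathcal K_m$, we seek

$$Z^*=\max\Big\{\sum_{\mathbf X}\prod_{i\in[m]}\phi_i \;:\; \phi_i\in\mathcal K_i\Big\}.$$

To encode marginal MAP, take a singleton for each factor of the model and, for each decision variable, the set of indicators of its states. Then $Z^*$ is the unnormalized probability of a best assignment.

A *clique tree* for these sets is a tree over $[m]$ with index sets $\mathcal I_1,\dots,\mathcal I_m$ covering $[n]$. The factors in $\mathcal K_i$ depend only on $\mathbf X_{\mathcal I_i}$, and the nodes containing any given index form a subtree. Put $\mathcal E_i=\mathcal I_i\setminus\mathcal I_{pa(i)}$ for $i<m$, and $\mathcal E_m=\mathcal I_m$. For any fixed choice of $\phi_i\in\mathcal K_i$, the recursion

$$\mu_i=\sum_{\mathbf X_{\mathcal E_i}}\phi_i\prod_{j\in ch(i)}\mu_j \tag{1}$$

ends with $\mu_m=\sum_{\mathbf X}\prod_i\phi_i$ (Koller & Friedman, 2009). We need this standard fact only in Section 5.

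## 4. Propagating Sets

The FACTOR-SET-ELIMINATION algorithm of Mauá & de Campos visits the nodes in order. Node $i$ sends its parent a set $\mathcal L_i$ of at most $k_i$ factors, together with a companion factor $\sigma_i(\nu)$ for each $\nu\in\mathcal L_i$.

A *candidate* at node $i$ is a tuple $c=(\phi,(\nu_j)_{j\in ch(i)})$ with $\phi\in\mathcal K_i$ and $\nu_j\in\mathcal L_j$. Its *message* is

$$\mu_c=\sum_{\mathbf X_{\mathcal E_i}}\phi\prod_{j\in ch(i)}\nu_j. \tag{2}$$

The set $\mathcal M_i$ of these messages is pruned to obtain $\mathcal L_i$.

### 4.1. Pruning

If $|\mathcal M_i|\le k_i$, each message is kept and forms its own cluster. Otherwise, pruning first drops the messages that are dominated by (pointwise at most) another message, or that are convex combinations of two others. It then groups the rest into at most $k_i$ clusters and keeps one *representative* from each. The representatives form $\mathcal L_i$.

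We record the cluster of $\nu\in\mathcal L_i$ as a nonempty set $\mathcal C_i(\nu)$ of candidates, with at least one candidate for each message in the cluster. The original description leaves open whether dropped messages are also assigned to clusters, and we allow either choice.

The companions are

$$\sigma_i(\nu)=\max_{(\phi,(\nu_j))\in\mathcal C_i(\nu)}\ \sum_{\mathbf X_{\mathcal E_i}}\phi\prod_{j\in ch(i)}\sigma_j(\nu_j), \tag{3}$$

and the outputs are the numbers

$$Z_l=\max_{\nu\in\mathcal L_m}\nu,\qquad Z_u=\max_{\nu\in\mathcal L_m}\sigma_m(\nu).$$

The *clustering error* $\epsilon_i$, written $\epsilon(\mathcal V_i)$ in the original paper, is the largest ratio $\mu_c(\mathbf x)/\nu(\mathbf x)$ over all $\nu\in\mathcal L_i$, $c\in\mathcal C_i(\nu)$ and $\mathbf x$, with $0/0=1$. An infinite error makes the bound vacuous, so we take all errors to be finite. By definition,

$$\mu_c\le\epsilon_i\,\nu\qquad\text{for all }c\in\mathcal C_i(\nu). \tag{4}$$

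### 4.2. The Error Bound

We can now prove the main result.

**Theorem 1** (Mauá & de Campos, 2012, Theorem 4). *In every run of the algorithm,* $Z_u\le Z_l\prod_{i\in[m]}\epsilon_i$.

*Proof.* Keep the representatives and clusters of the run fixed. Let $U_t$ be the value that $Z_u$ takes if rule (3) is replaced by $\sigma_i(\nu)=\nu$ at all nodes $i\le t$. Then $U_0=Z_u$ and $U_m=Z_l$, so it suffices to show that $U_{t-1}\le\epsilon_tU_t$.

The rules for $U_{t-1}$ and $U_t$ differ only at node $t$. For $U_t$, this node sends $\sigma_t(\nu)=\nu$. For $U_{t-1}$, its children send $\sigma_j(\nu_j)=\nu_j$, so by (2)–(4) it sends

$$\sigma_t(\nu)=\max_{c\in\mathcal C_t(\nu)}\mu_c\le\epsilon_t\,\nu .$$

Along the unique path from $t$ to the output, these factors are only summed, maximized, and multiplied by nonnegative factors that are the same in both computations. Each of these operations preserves inequalities of the form $\psi\le\epsilon_t\psi'$. Hence $U_{t-1}\le\epsilon_tU_t$. □

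The proof holds for any tree, any budgets $k_i$ and any way of choosing clusters and representatives. Factors may have zero entries.

## 5. Anytime Inference

To use the algorithm, one also wants to relate its outputs to $Z^*$. The same telescoping does this, and it treats all three kinds of pruning at once. For coverings with a common error, the second inequality below appears in Mauá et al. (2012, Theorem 4).

**Theorem 2.** *The value $Z_l$ is attained by some choice of $\phi_i\in\mathcal K_i$, and* $Z_l\le Z^*\le Z_l\prod_{i\in[m]}\epsilon_i$.

*Proof.* Tracing candidates down from the root selects one $\phi_i$ per node for which (1) returns $Z_l$. In particular, $Z_l\le Z^*$.

Let $W_t$ be the largest root message when the nodes $i\le t$ send $\mathcal L_i$ and the later nodes do not prune. Then $W_0=Z^*$ and $W_m=Z_l$, so it suffices to show that $W_{t-1}\le\epsilon_tW_t$. Let $\gamma(\mu)$ be the largest root message obtainable in these two computations from a factor $\mu$ sent by $t$. Thus

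$$W_{t-1}=\max_{\mu\in\mathcal M_t}\gamma(\mu),\qquad W_t=\max_{\nu\in\mathcal L_t}\gamma(\nu).$$

No node above $t$ prunes, so by (2) the function $\gamma$ is a maximum of linear functions with nonnegative coefficients. It is therefore monotone, convex and positively homogeneous.

Take the lexicographically largest maximizer $\mu$ of $\gamma$ in $\mathcal M_t$. Another message dominating $\mu$ would be a lexicographically larger maximizer. So would one of two other messages having $\mu$ as a convex combination. Hence $\mu$ is not dropped, and (4) gives $\nu\in\mathcal L_t$ with $\mu\le\epsilon_t\nu$. It follows that $W_{t-1}=\gamma(\mu)\le\epsilon_t\gamma(\nu)\le\epsilon_tW_t$. □

Whether $Z_u$ itself bounds $Z^*$ depends on the choice left open in Section 4.1.

**Theorem 3.** *If every candidate belongs to a cluster, then $Z^*\le Z_u$.*

*Proof.* Fix optimal factors $\phi_i^*$, with messages $\mu_i^*$ given by (1). For $i=1,\dots,m$, choose $\nu_i\in\mathcal L_i$ whose cluster contains $(\phi_i^*,(\nu_j)_{j\in ch(i)})$. If $\mu_j^*\le\sigma_j(\nu_j)$ for all children $j$, then (3) gives $\mu_i^*\le\sigma_i(\nu_i)$. By induction, $Z^*=\mu_m^*\le Z_u$. □

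The next example shows that the hypothesis cannot be omitted.

**Example 1.** *Take two nodes sharing one binary variable, with $\mathcal K_1=\{(3,1),(1,2)\}$, $\mathcal K_2=\{(1,0),(0,2)\}$ and $k_1=k_2=1$. The best representative at the leaf is $(3,1)$, with companion $(3,2)$ and $\epsilon_1=2$. The two candidates at the root have messages $3$ and $2$, and their terms in (3) are $3$ and $4$. If the dominated message is left out of the cluster, then $Z_u=3<4=Z^*$. The bound $Z_l\epsilon_1\epsilon_2=6$ of Theorem 2 remains valid.*

The anytime algorithm repeats FACTOR-SET-ELIMINATION with growing budgets. If every budget grows in each round, the following result shows that it is exact after finitely many rounds.

**Corollary 1.** *If $k_i\ge\prod_{j\in[m]}|\mathcal K_j|$ for all $i$, then $Z_l=Z^*=Z_u$.*

*Proof.* Each message arises from a choice of input factors, so $|\mathcal M_i|\le k_i$ and every message forms its own cluster. Thus $\epsilon_i=1$ and $\sigma_i(\nu)=\nu$ throughout. The first equality gives $Z_l=Z^*$ by Theorem 2, and the second gives $Z_u=Z_l$. □

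## 6. Conclusion

We have obtained the error bound of Mauá & de Campos by joining $Z_u$ to $Z_l$ through $m$ steps, of which step $t$ costs at most a factor $\epsilon_t$. The proof uses only the definition of that error and the fact that sums, maxima and multiplication by fixed nonnegative factors preserve it. Joining $Z^*$ to $Z_l$ in the same way certifies the returned assignment, whether or not dropped messages are clustered.
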